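# LEAST-SQUARES POLYNOMIAL PRECONDITIONERS FOR WEIGHTS WITH A MONOTONE FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul asked which weight functions $w$ on a spectral interval $[a,b]$, $0<a<b$, make the least-squares polynomial preconditioner positive definite. They showed that it is enough for the orthogonal polynomials of $w$ to be largest at $a$. Their examples were certain Jacobi weights, multiplied by factors with a completely monotonic derivative.

We give conditions on the weight itself, and they involve only monotonicity. Let $w(\lambda)=h(\lambda)\lambda^{\delta-1}(b-\lambda)^\gamma$ with $\gamma,\delta\ge0$. The preconditioner is positive definite for every nondecreasing $h$, every degree and every interval if and only if $\gamma\le\delta$. This follows from a sharp bound for each oscillation of the residual polynomial. For the Jacobi weights $(b-\lambda)^\alpha(\lambda-a)^\beta$ with $\beta\ge0$, the exact condition for all degrees and intervals is $\alpha\le\beta+1$. We also prove positive definiteness whenever $(\lambda-a)^{1/2}w(\lambda)$ is nondecreasing. Finally, we compare condition numbers. For the Legendre weight, the least-squares preconditioner is within a factor of three of the min–max optimum, for every degree and interval.

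## 1. Introduction.

Let $A$ be a symmetric positive definite matrix with spectrum in $[a,b]$, where $0<a<b$. A polynomial preconditioner of degree $m$ for the conjugate gradient solution of

$$Ax=y \tag{1.1}$$

is a matrix $M$ with $M^{-1}A=q(A)$, where $q$ is a polynomial of degree at most $m+1$ and $q(0)=0$. The method needs $M$ to be positive definite. Accordingly, let $Q_{m+1}$ denote the set of such $q$ which are positive on $[a,b]$. For $q\in Q_{m+1}$ the condition number of $M^{-1}A$ is at most

$$\operatorname{cond}(q)=\max_{[a,b]}q\Big/\min_{[a,b]}q .$$

Johnson, Micchelli and Paul [4, Thm. 3] proved that the least value of this quotient is

$$\kappa_m=\frac{T+1}{T-1},\qquad T=T_{m+1}\Big(\frac{b+a}{b-a}\Big), \tag{1.2}$$

where $T_{m+1}$ is the Chebyshev polynomial. They also observed that one can do better in practice with the polynomial $q^*$ which minimizes

$$\int_a^b(1-q(\lambda))^2w(\lambda)\,d\lambda,\qquad q(0)=0,\quad \deg q\le m+1 . \tag{1.3}$$

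Nothing in (1.3) forces $q^*$ to be positive, so they asked for which weights $w$ it lies in $Q_{m+1}$.

Their partial answer [4, Thm. 4] is that $q^*\in Q_{m+1}$ if each orthogonal polynomial of $w$ of degree at most $m+1$, taken positive at zero, has its maximum over $[a,b]$ at $a$. This holds for the Jacobi weights

$$(b-\lambda)^\alpha(\lambda-a)^\beta \tag{1.4}$$

with $\beta\ge\alpha\ge-\frac12$. (The range is printed in [4] with $\alpha$ and $\beta$ interchanged. The Appendix shows that the order matters.) On the basis of [6], they also allow a factor whose derivative is completely monotonic.

Saad [7] developed the method for Jacobi weights in the limiting case $a=0$. There $1-q^*$ is itself a Jacobi polynomial, and the classical bounds [8, §7.32] apply to it. Ashby, Manteuffel and Otto [1] compared least-squares and Chebyshev preconditioners. Fischer and Freund [3] constructed preconditioners from weights adapted to the eigenvalue distribution. For a weight which is not classical, however, the hypothesis of [4] is hard to verify. It also fails for weights as simple as $1/\lambda$ and $b-\lambda$.

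We consider the weights

$$w(\lambda)=h(\lambda)\,\lambda^{\delta-1}(b-\lambda)^\gamma,\qquad \gamma,\delta\ge0,\quad h\ \text{nondecreasing on }(a,b). \tag{1.5}$$

The factor $h$ may have jumps, may vanish on an initial segment and may be unbounded. Put

$$\theta_0=1,\qquad \theta_k=\prod_{j=1}^k\frac{\gamma+j}{\delta+j}. \tag{1.6}$$

Our main result, Theorem 2, is that for these weights

$$|1-q^*(\lambda)|<\theta_k,\qquad 0<\lambda\le b,$$

where $k$ is the number of zeros of $1-q^*$ to the left of $\lambda$. The constants are best possible. Positivity for all $h$, all degrees and all intervals holds exactly when $\gamma\le\delta$.

The closest results known to us concern orthogonal polynomials $p$. For a nondecreasing weight $\nu$, Szegő [8, Thm. 7.2] proved that the weighted function $\nu^{1/2}|p|$ is largest at the right endpoint. Here we need to bound $|p|$ itself by its value at the left endpoint. For pure Jacobi polynomials with parameters greater than $-\frac12$, the bound $\theta_k$ for the $k$th normalized extremum follows from Castillo's recent proof [2] of a conjecture of Szegő. That proof uses the Jacobi differential equation, which is lost when $h$ is present. We use instead two classical tools: Markov's theorem on zeros [5], and Szegő's device of absorbing some of the zeros into the weight.

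In §2 we reduce the estimate at a point $x$ to a problem on the interval to the left of $x$, and in §3 we solve that problem. Section 4 contains the main theorem, the exact range of Jacobi weights with $\beta\ge0$, and a one-point test for unimodal weights. In §5 we allow an inverse square root singularity at $a$. Together, §§4 and 5 cover all the Jacobi weights in the range $\beta\ge\alpha\ge-\frac12$, multiplied by an arbitrary nondecreasing factor. In §6 we compare $\operatorname{cond}(q^*)$ with $\kappa_m$.

## 2. Residual polynomials and comparison of zeros.

A *weight* on a bounded open interval is a nonnegative integrable function with positive integral. We extend it by zero outside the interval. Its orthogonal polynomials have simple zeros, all lying in the interval.

Write $N=m+1$ and $R=1-q^*$. The normal equations for (1.3) are

$$\int_a^bR(\lambda)P(\lambda)\,\lambda w(\lambda)\,d\lambda=0,\qquad \deg P\le N-1 .$$

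Thus $R$ is the orthogonal polynomial of degree $N$ for the weight $\lambda w(\lambda)$, and

$$R(\lambda)=\prod_{i=1}^N\Big(1-\frac{\lambda}{x_i}\Big),\qquad a<x_1<\dots<x_N<b. \tag{2.1}$$

In particular, $R$ decreases from $1$ to $0$ on $[0,x_1]$. Only the points beyond $x_1$ are in question.

We need two facts about Jacobi polynomials [8, §§4.1, 4.21]. Let $\gamma,\delta>-1$, and let $J$ be the orthogonal polynomial of degree $k$ for $t^\delta(1-t)^\gamma$ on $(0,1)$, with $J(0)=1$ and zeros $t_1,\dots,t_k$. Then

$$J(1)=(-1)^k\theta_k,\qquad \sum_{i=1}^k\frac1{t_i}=-J'(0)=\frac{k(k+\gamma+\delta+1)}{\delta+1}. \tag{2.2}$$

For two weights $u$ and $v$, write $u\prec v$ if

$$v(t)u(s)\ge v(s)u(t)\qquad\text{whenever } s<t .$$

This relation is preserved when both weights are multiplied by the square of a polynomial. We shall usually verify it as follows. Suppose that $u$ is positive on $(c,x)$ and zero elsewhere, and that $v$ vanishes on $(-\infty,c]$. Then

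$$v/u\ \text{ nondecreasing on }(c,x)\quad\Longrightarrow\quad u\prec v, \tag{2.3}$$

whatever the values of $v$ to the right of $x$.

The next lemma is Markov's theorem [5], [8, §6.12]. We include the usual argument because our weights may vanish or be discontinuous.

**LEMMA 1.** *Let $u\prec v$. Let $y_1<\dots<y_k$ and $z_1<\dots<z_k$ be the zeros of the orthogonal polynomials of degree $k$ for $u$ and $v$, respectively. Then $y_i\le z_i$ for all $i$. All these inequalities are strict unless $u$ and $v$ are proportional almost everywhere.*

*Proof.* For $0\le\tau\le1$ let $u_\tau=(1-\tau)u+\tau v$, and let $P_\tau$ be its monic orthogonal polynomial of degree $k$. The moments are linear in $\tau$ and the Gram matrices are nonsingular. Hence the simple zeros $\zeta_i(\tau)$ of $P_\tau$ are smooth functions of $\tau$.

Fix $\tau\in(0,1)$ and put $L_i=P_\tau/(t-\zeta_i)$. By orthogonality, $\int L_iL_ju_\tau=0$ for $i\ne j$. Differentiate the identity $\int P_\sigma L_iu_\sigma=0$ with respect to $\sigma$ at $\sigma=\tau$. This gives

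$$\zeta_i'(\tau)\int L_i^2u_\tau\,dt=\int(t-\zeta_i)L_i^2\,(v-u)\,dt .$$

On the set where $u_\tau>0$, the function $g=(v-u)/u_\tau$ is bounded. It is also nondecreasing, because

$$(g(t)-g(s))\,u_\tau(s)u_\tau(t)=v(t)u(s)-v(s)u(t).$$

Choose a constant $g_0$ such that $(t-\zeta_i)(g(t)-g_0)\ge0$ on this set. Since $\int(t-\zeta_i)L_i^2u_\tau=0$, we obtain

$$\zeta_i'(\tau)\int L_i^2u_\tau\,dt=\int(t-\zeta_i)(g-g_0)L_i^2u_\tau\,dt\ge0 .$$

Equality forces $v-u=g_0u_\tau$ almost everywhere, and then $u$ and $v$ are proportional. $\square$

Now let $\nu$ be a weight on $(c,b)$, and let $p$ be its orthogonal polynomial of degree $N$, with zeros $x_1<\dots<x_N$. Fix $x\in(c,b]$ with $p(x)\ne0$, and suppose that exactly $k\ge1$ zeros lie in $(c,x)$. Write $p(t)/p(c)=F(t)G(t)$, where

$$F(t)=\prod_{i\le k}\frac{x_i-t}{x_i-c},\qquad G(t)=\prod_{i>k}\frac{x_i-t}{x_i-c}. \tag{2.4}$$

The factor $G$ is positive and nonincreasing on $[c,x]$, and $G(c)=1$.

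**LEMMA 2.** *In this situation, let $u$ be a weight on $(c,x)$ with $u\prec\nu$. Let $F_0$ be the orthogonal polynomial of degree $k$ for $G^2u$, with $F_0(c)=1$. Then*

$$|p(x)/p(c)|\le|F_0(x)|\,G(x).$$

*The inequality is strict unless $u$ and $\nu$ are proportional almost everywhere.*

*Proof.* If $\deg P\le k-1$, then $\deg GP\le N-1$, and so $\int FP\,G^2\nu=0$. Hence $F$ is the orthogonal polynomial of degree $k$ for $G^2\nu$. Since $G^2u\prec G^2\nu$, Lemma 1 shows that the zeros $y_i$ of $F_0$ satisfy $c<y_i\le x_i<x$. The function $(x-y)/(y-c)$ is positive and strictly decreasing for $c<y<x$. Therefore

$$|F(x)|=\prod_{i\le k}\frac{x-x_i}{x_i-c}\le\prod_{i\le k}\frac{x-y_i}{y_i-c}=|F_0(x)| .$$

The statement on strictness also follows from Lemma 1. $\square$

## 3. Endpoint bounds for orthogonal polynomials.

We shall take $u$ in Lemma 2 to be a Jacobi weight. The unknown factor $G^2$ then moves the zeros of $F_0$ to the left, which increases $|F_0(x)|$. The following lemma shows that the factor $G(x)$ always compensates for this increase.

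**LEMMA 3.** *Let $\gamma,\delta\ge0$, and let $u(t)=(t-c)^\delta(x-t)^\gamma$ on $(c,x)$. Let $G$ be a polynomial which is positive and nonincreasing on $[c,x]$, and let $F_0$ be an orthogonal polynomial of degree $k\geq 1$ for $G^2u$. Then*

$$|F_0(x)|\,G(x)\le\theta_k\,|F_0(c)|\,G(c).$$

*Proof.* We may take $[c,x]=[0,1]$. For monic $F_0$, both sides are continuous in $\gamma$ and $\delta$, so we may also assume $\gamma,\delta>0$. Put $f=F_0^2G^2$ and

$$I_0=\int_0^1\frac{fu}{t}\,dt,\qquad I_1=\int_0^1\frac{fu}{1-t}\,dt .$$

By orthogonality, $\int F_0F_0'G^2u=0$. Integration by parts therefore gives

$$\gamma I_1-\delta I_0=-\int_0^1fu'\,dt=\int_0^1f'u\,dt=\int_0^1F_0^2\,(G^2)'\,u\,dt\le0. \tag{3.1}$$

Next define two positive constants which do not depend on $G$:

$$\Lambda_0=\min_{P(0)=1}\int_0^1\frac{P^2u}{t}\,dt,\qquad \Lambda_1=\min_{P(1)=1}\int_0^1\frac{P^2u}{1-t}\,dt .$$

Both minima are over polynomials of degree at most $k$. Since $G\ge G(1)$,

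$$I_1\ge G(1)^2\int_0^1\frac{F_0^2u}{1-t}\,dt\ge f(1)\Lambda_1. \tag{3.2}$$

At the other endpoint we need an inequality in the opposite direction. Let $\deg P\le k$ and $P(0)=F_0(0)$. Then $(P-F_0)/t$ is a polynomial of degree at most $k-1$. Consequently $F_0$ and $P-F_0$ are orthogonal for the weight $G^2u/t$, and

$$I_0\le\int_0^1\frac{P^2G^2u}{t}\,dt\le G(0)^2\int_0^1\frac{P^2u}{t}\,dt .$$

Minimizing over $P$, we obtain

$$I_0\le f(0)\Lambda_0. \tag{3.3}$$

Together, (3.1)–(3.3) yield

$$f(1)\le\frac{\delta\Lambda_0}{\gamma\Lambda_1}\,f(0). \tag{3.4}$$

To identify the constant, take $G\equiv1$. Then (3.1) is an equality. So is (3.3), since $I_0\ge f(0)\Lambda_0$ by the definition of $\Lambda_0$. The same argument with the endpoints exchanged gives equality in (3.2). Thus (3.4) is an equality for the Jacobi polynomial, and (2.2) shows that $\delta\Lambda_0/(\gamma\Lambda_1)=\theta_k^2$. $\square$

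**THEOREM 1.** *Let $p$ be an orthogonal polynomial of degree $N\ge1$ for a weight $\nu$ on $(c,b)$. Let $c<x\le b$ and $\gamma,\delta\ge0$, and put $u(t)=(t-c)^\delta(x-t)^\gamma$ on $(c,x)$. Suppose that $\nu/u$ is nondecreasing on $(c,x)$. If $p$ has exactly $k$ zeros in $(c,x)$, then*

$$|p(x)|\le\theta_k\,|p(c)| .$$

*The inequality is strict unless $\nu$ and $u$ are proportional almost everywhere.*

*Proof.* If $p(x)=0$ there is nothing to prove. If $k=0$, each factor $(x_i-x)/(x_i-c)$ of $p(x)/p(c)$ lies in $[0,1)$. In the remaining case, $u\prec\nu$ by (2.3), and we apply Lemmas 2 and 3. $\square$

The function $(b-t)/(x-t)$ is nondecreasing for $t<x\le b$. Hence the hypothesis of Theorem 1 for $x=b$ implies the same hypothesis for every $x\in(c,b]$.

In particular, the choice $\gamma=\delta=0$ shows that the orthogonal polynomials of any nondecreasing weight have their largest modulus at the left endpoint. Every nondecreasing weight therefore satisfies the hypothesis of [4, Thm. 4]. We obtain more by applying Theorem 1 directly to the residual polynomial.

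## 4. Positive definite least-squares preconditioners.

The class (1.5) contains all nondecreasing weights, for which $(\gamma,\delta)=(0,1)$. More generally, it contains all weights with $\lambda w(\lambda)$ nondecreasing, for which $(\gamma,\delta)=(0,0)$. The latter may emphasize the lower end of the spectrum. Positive values of $\gamma$ allow the weight to vanish at the upper end.

**THEOREM 2.** *Let $w$ be a weight of the form* (1.5), *and let $m\ge0$.*

(i) *If $0<\lambda\le b$ and $R=1-q^*$ has exactly $k$ zeros in $(0,\lambda)$, then*

$$|R(\lambda)|<\theta_k. \tag{4.1}$$

(ii) *If $\gamma\le\delta$, then $q^*\in Q_{m+1}$. More precisely,*

$$0<q^*(\lambda)<1+\frac{\gamma+1}{\delta+1},\qquad 0<\lambda\le b .$$

(iii) *No constant $\theta_k$ in* (4.1) *can be replaced by a smaller one valid for all degrees and intervals. If $\gamma>\delta$ and $h\equiv1$, then for each odd $m$ we have $q^*(b)<0$ whenever $a/b$ is sufficiently small.*

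*Proof.* Regard $\nu(\lambda)=\lambda w(\lambda)$ as a weight on $(0,b)$ which vanishes on $(0,a]$. Then $\nu(\lambda)/(\lambda^\delta(b-\lambda)^\gamma)$ is nondecreasing on $(0,b)$. Hence Theorem 1 applies to $R$, with $c=0$, at every $x\in(0,b]$. The comparison weight $u$ is positive just to the right of zero, where $\nu$ vanishes, so the two are not proportional. Since $R(0)=1$, this proves (i).

If $\gamma\le\delta$, then $1=\theta_0\ge\theta_1\ge\theta_2\ge\cdots$. Thus $R<1$ on $(0,b]$. Negative values of $R$ occur only where $k\ge1$, so $R>-\theta_1$. This proves (ii).

For (iii), the constant $\theta_0$ is approached as $\lambda\to0$. Now take $h\equiv1$, scale so that $b=1$, and let $a\to0$. The moments of $\nu$ tend to those of $\lambda^\delta(1-\lambda)^\gamma$ on $(0,1)$. Hence $R$ tends to the Jacobi polynomial of degree $N$, and by (2.2),

$$R(b)\to(-1)^N\theta_N. \tag{4.2}$$

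Taking $N=k$ shows that $\theta_k$ cannot be lowered. If $\gamma>\delta$ and $N$ is even, the limit exceeds one. $\square$

For a nondecreasing weight, (4.1) reads

$$|1-q^*(\lambda)|<\frac1{k+1}.$$

Once $q^*$ has reached the value one, it stays between $\frac23$ and $\frac32$ on the rest of $[a,b]$. This gives a quantitative form, for every nondecreasing weight, of the flattening of the spectrum which is displayed for the Legendre weight in [4, Fig. 1].

Theorem 2 also covers weights for which the hypothesis of [4, Thm. 4] is false. Suppose that $w$ is nonincreasing and not constant. By Lemma 1, the zeros of its quadratic orthogonal polynomial lie strictly to the left of the Legendre zeros. That polynomial, taken positive at zero, is then larger at $b$ than at $a$. Nevertheless, $1/\lambda$ and $b-\lambda$ satisfy (1.5), with $\gamma=\delta=0$ and $\gamma=\delta=1$ respectively.

We turn to the Jacobi weights.

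**THEOREM 3.** *Let $\alpha>-1$ and $\beta\ge0$. The weight* (1.4) *gives $q^*\in Q_{m+1}$ for all $m$ and all $0<a<b$ if and only if*

$$\alpha\le\beta+1 .$$

*In that case the same conclusion holds for every weight obtained by multiplying* (1.4) *by a nondecreasing function.*

*Proof.* Put $\delta=\beta+1$ and $\gamma=\max(\alpha,0)$. Then

$$(b-\lambda)^\alpha(\lambda-a)^\beta=\Big[(1-a/\lambda)^\beta(b-\lambda)^{\alpha-\gamma}\Big]\lambda^{\delta-1}(b-\lambda)^\gamma ,$$

and the bracket is nonnegative and nondecreasing. If $\alpha\le\beta+1$, then $\gamma\le\delta$, and Theorem 2(ii) applies.

If $\alpha>\beta+1$, take $b=1$ and let $a\to0$. The moments of $\lambda w(\lambda)$ tend to those of $\lambda^\delta(1-\lambda)^\gamma$, so (4.2) holds with $\gamma>\delta$. Hence $q^*(b)<0$ for odd $m$ and small $a$. $\square$

The restriction $\beta\ge0$ cannot be dropped. We show in the Appendix that positivity fails on the line $\alpha=\beta+1$ when $-1<\beta<0$.

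Theorem 1 makes no assumption on the weight to the right of $x$, so it can be used from both ends of the interval. Call a function *unimodal* if, for some $\xi\in[a,b]$, it is nondecreasing on $(a,\xi)$ and nonincreasing on $(\xi,b)$. For example, $\lambda w(\lambda)$ is unimodal for every log-concave weight $w$.

**THEOREM 4.** *If $\lambda w(\lambda)$ is unimodal, then*

$$\max_{[a,b]}|R|=\max\{R(a),|R(b)|\}. \tag{4.3}$$

*For odd $m$, it follows that $q^*\in Q_{m+1}$ if and only if $q^*(b)>0$. For even $m$, the condition $q^*(b)<2$ is sufficient.*

*Proof.* Theorem 1 with $c=a$ and $\gamma=\delta=0$ gives $|R|\le R(a)$ on $[a,\xi]$. After reflection of the interval, it gives $|R|\le|R(b)|$ on $[\xi,b]$. This proves (4.3). The remaining statements follow because $0<R(a)<1$ and $R(b)$ has the sign $(-1)^{m+1}$. $\square$

## 5. Weights which are singular at the lower endpoint.

The Chebyshev weight on $[a,b]$ is unbounded at $a$, and so is not of the form (1.5). We now treat all weights for which

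$$(\lambda-a)^{1/2}w(\lambda)\ \text{ is nondecreasing on }(a,b). \tag{5.1}$$

These include the weights (1.4) with $\beta\ge-\frac12$ and $-1<\alpha\le0$, and every weight obtained from one of them by a nondecreasing factor. The reduction in Lemma 2 still applies, but Lemma 3 must be replaced by an estimate for a reproducing kernel.

Let $W$ be a weight on $(0,1)$ with orthonormal polynomials $\phi_j$. For $k\ge1$ put

$$K(t,z)=\sum_{j=0}^k\phi_j(t)\phi_j(z),\qquad \Phi(s)=K(-s,-s).$$

We recall [8, §3.1] that $\int K(t,z)P(t)W(t)\,dt=P(z)$ for $\deg P\le k$, and that

$$1/\Phi(0)=\min\Big\{\int_0^1P^2W\,dt:\ \deg P\le k,\ P(0)=1\Big\}. \tag{5.2}$$

**LEMMA 4.** *For $s\ge0$,*

$$\frac{s\Phi'(s)}{\Phi(s)}\le2\log\frac{\Phi(s)}{\Phi(0)} .$$

*Proof.* Let $t_0,\dots,t_k\in(0,1)$ be the zeros of $\phi_{k+1}$. The polynomials $\phi_{k+1}(t)/(t-t_j)$ form an orthogonal basis of the polynomials of degree at most $k$. Hence

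$$K(z,z)=\phi_{k+1}(z)^2\sum_{j=0}^k\frac{c_j}{(t_j-z)^2},\qquad c_j>0 .$$

If $z$ is not real and $\operatorname{Re}z\le0$, the terms of the sum have nonzero imaginary parts of the same sign. Thus $K(z,z)\ne0$. For real $z$ we have $K(z,z)>0$. The zeros of $K(z,z)$ therefore occur in conjugate pairs $\xi\pm i\eta$ with $\xi>0$.

It follows that $\Phi$ is a positive multiple of a product of factors $g(s)=(s+\xi)^2+\eta^2$. For each of them, $sg'(s)=2s(s+\xi)\le2(g(s)-g(0))$, and so

$$\frac{sg'(s)}{g(s)}\le2\Big(1-\frac{g(0)}{g(s)}\Big)\le2\log\frac{g(s)}{g(0)} .$$

Summing over the factors proves the lemma. $\square$

**THEOREM 5.** *Let $w$ be a weight satisfying* (5.1), *let $m\ge0$, and let $x_1$ be the smallest zero of $R$. Then*

$$|R(\lambda)|\le\tfrac43e^{-3/8}<0.92,\qquad x_1\le\lambda\le b .$$

*In particular, $q^*\in Q_{m+1}$.*

*Proof.* Fix $x\in(x_1,b]$ with $R(x)\ne0$. Let $u(\lambda)=\lambda(\lambda-a)^{-1/2}$ on $(a,x)$, and let $u=0$ elsewhere. By (5.1) and (2.3), $u\prec\lambda w$. Lemma 2 with $c=0$ gives

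$$R(x)^2\le F_0(x)^2G(x)^2 .$$

Here $F_0$ has degree $k\ge1$ and $F_0(0)=1$. The factor $G$ is nonincreasing, with $0<G\le1$ on $[0,x]$.

Introduce the variable $t=(\lambda-a)/(x-a)$, and from now on regard $F_0$ and $G$ as polynomials in $t$. The point $\lambda=0$ becomes $t=-s$, where $s=a/(x-a)$. Put $W=G^2t^{-1/2}$ on $(0,1)$. Then $F_0$ is orthogonal for $(t+s)W$, and $F_0(-s)=1$. The reproducing property shows that $K(t,-s)/\Phi(s)$ has the same two properties, so it equals $F_0$. Consequently

$$\int_0^1F_0PW\,dt=\frac{P(-s)}{\Phi(s)}\quad(\deg P\le k),\qquad \frac{\Phi'(s)}{\Phi(s)}=-2F_0'(-s). \tag{5.3}$$

Let $f=F_0^2G^2$. We use $(G^2)'\le0$, and then (5.3) with $P=F_0$ and $P=tF_0'$. This gives

$$
\begin{aligned}
f(1)=\int_0^1(t^{1/2}f)'\,dt&\le\frac12\int_0^1F_0^2W\,dt+2\int_0^1F_0\,tF_0'\,W\,dt\\
&=\frac1{\Phi(s)}\Big(\frac12+\frac{s\Phi'(s)}{\Phi(s)}\Big).
\end{aligned}
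$$

Since $k\ge1$ and $G\le1$, (5.2) yields

$$\frac1{\Phi(0)}\le\int_0^1\Big(1-\frac53t\Big)^2t^{-1/2}\,dt=\frac89 .$$

With $\tau=\Phi(s)/\Phi(0)$, Lemma 4 now gives

$$R(x)^2\le f(1)\le\frac89\cdot\frac{\frac12+2\log\tau}{\tau}\le\frac{16}9e^{-3/4},$$

because the quotient is largest when $\log\tau=\frac34$. Finally, $0\le R<1$ on $(0,x_1]$ by (2.1). Hence $q^*>0$ on $(0,b]$. $\square$

## 6. Comparison with the min–max preconditioner.

For the Legendre weight, a bound for $\operatorname{cond}(q^*)$ is derived in [4, §5]. It requires $m$ to be large in terms of $b/a$, and for fixed $m$ it gives no information as $a/b\to0$. Theorems 2 and 5 lead to a comparison which is uniform in both the degree and the interval. We add a second monotonicity condition, which limits how much of the weight can be placed near $b$.

**THEOREM 6.** *Suppose that the weight $w$ satisfies one of the following:*

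(a) *condition* (1.5) *with $\gamma<\delta$, in which case put $\theta=(\gamma+1)/(\delta+1)$;*

(b) *condition* (5.1), *in which case put $\theta=0.92$.*

*Suppose also that $w(\lambda)/((b-\lambda)^\alpha(\lambda-a)^\beta)$ is nonincreasing on $(a,b)$ for some $\alpha>-1$ and $\beta\ge-\frac12$. Then, for every $m\ge0$,*

$$\operatorname{cond}(q^*)\le(1+\theta)\max\Big\{\frac1{1-\theta},\ \beta+2\Big\}\,\kappa_m .$$

*In particular, $\operatorname{cond}(q^*)\le3\kappa_m$ for the Legendre weight.*

*Proof.* By Theorem 2 or Theorem 5, $|R|\le\theta$ on $[x_1,b]$. On $[a,x_1]$ we have $0\le R\le R(a)$. Thus

$$\operatorname{cond}(q^*)\le(1+\theta)\max\Big\{\frac1{1-\theta},\ \frac1{1-R(a)}\Big\}. \tag{6.1}$$

Since $\kappa_m\ge1$, it remains to show that $1/(1-R(a))\le(\beta+2)\kappa_m$.

Let $v(\lambda)=(b-\lambda)^\alpha(\lambda-a)^{\beta+1}$ on $(a,b)$. Since $\lambda/(\lambda-a)$ decreases, $\lambda w/v$ is nonincreasing, and so $\lambda w\prec v$. By Lemma 1, $x_i\le z_i$, where the $z_i$ are the zeros of the orthogonal polynomial of degree $N$ for $v$. Put $s=a/(b-a)$. By (2.1) and (2.2),

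$$
\begin{aligned}
\frac1{R(a)}-1&=\prod_{i=1}^N\Big(1+\frac a{x_i-a}\Big)-1\ge\sum_{i=1}^N\frac a{z_i-a}\\
&=\frac{N(N+\alpha+\beta+2)\,s}{\beta+2}\ge\frac{N^2s}{\beta+2}.
\end{aligned}
$$

Because $\beta+2\ge\frac32$, it follows that

$$\frac1{1-R(a)}\le1+\frac{\beta+2}{N^2s}\le(\beta+2)\Big(\frac23+\frac1{N^2s}\Big). \tag{6.2}$$

Now write $s=\sinh^2\eta$ with $\eta>0$. Then $(b+a)/(b-a)=\cosh2\eta$, and (1.2) becomes $\kappa_m=\coth^2N\eta$. For $y>0$, the partial fraction expansion of $\sinh^{-2}y$ gives

$$\coth^2y=1+\frac1{y^2}+2\sum_{j=1}^\infty\frac{y^2-\pi^2j^2}{(y^2+\pi^2j^2)^2}\ge1+\frac1{y^2}-2\sum_{j=1}^\infty\frac1{\pi^2j^2}=\frac23+\frac1{y^2}.$$

Since $\eta^2\le s$, we have $\kappa_m\ge\frac23+1/(N^2s)$. Together with (6.1) and (6.2), this proves the bound. For the Legendre weight take $\gamma=0$, $\delta=1$ and $\alpha=\beta=0$, so that $\theta=\frac12$. $\square$

Theorem 6 applies to every Jacobi weight (1.4) with $\beta\ge0$ and $-1<\alpha<\beta+1$, or with $-\frac12\le\beta<0$ and $-1<\alpha\le0$. In each case the constant depends only on $\alpha$ and $\beta$.

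## 7. Summary.

The least-squares preconditioner on $[a,b]$, $0<a<b$, has the following properties.

i) It is positive definite in every degree if $w(\lambda)/(\lambda^{\delta-1}(b-\lambda)^\gamma)$ is nondecreasing for some $0\le\gamma\le\delta$. Within the class (1.5), neither the condition $\gamma\le\delta$ nor the bounds (4.1) can be improved uniformly in the degree and the interval.

ii) It is also positive definite in every degree if $(\lambda-a)^{1/2}w(\lambda)$ is nondecreasing.

iii) For Jacobi weights with $\beta\ge0$, it is positive definite for all degrees and intervals exactly when $\alpha\le\beta+1$.

iv) If $\lambda w(\lambda)$ is unimodal and $m$ is odd, the sign of $q^*(b)$ decides whether $q^*\in Q_{m+1}$.

v) For the weights of Theorem 6, $\operatorname{cond}(q^*)$ is within an explicit constant factor of the optimum. The factor is at most three for the Legendre weight.

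These results do not describe all weights with $q^*\in Q_{m+1}$, and we do not claim that they cover every weight satisfying the hypothesis of [4, Thm. 4]. The exact Jacobi range for $\beta<0$ and the best exponent in (5.1) are left open.

## Appendix.

We record two cases in which positivity fails.

First take $\alpha=2$, $\beta=0$ in (1.4), with $b=1$ and $m=1$. As $a\to0$, the residual tends to the quadratic orthogonal polynomial for $\lambda(1-\lambda)^2$, which is $1-6\lambda+7\lambda^2$. Thus $q^*(1)\to-1$. With the exponents placed as in (1.4), the condition $\alpha\ge\beta\ge-\frac12$ is therefore not sufficient.

Next let $-1<\beta<0$ and $\alpha=\beta+1$. Let $K$ be the reproducing kernel of degree $N$ for $t^\beta(1-t)^\alpha$ on $(0,1)$, and put $s=a/(b-a)$. As in the proof of Theorem 5,

$$R(b)=\frac{K(1,-s)}{K(-s,-s)} .$$

The polynomial $K(0,\cdot)$ is orthogonal for $t^{\beta+1}(1-t)^\alpha$, and $K(1,\cdot)$ is orthogonal for $t^\beta(1-t)^{\alpha+1}$. By (2.2), the quotient equals $(-1)^N$ at $s=0$, and

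$$\frac d{ds}\log|R(b)|\,\Big|_{s=0}=N(N+\alpha+\beta+2)\Big(\frac1{\beta+1}-\frac2{\beta+2}\Big).$$

This is positive because $\beta<0$. Hence, for each odd $m$, we have $q^*(b)<0$ whenever $a/b$ is sufficiently small.
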